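# The Price of Angular Constraints in Sparse Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Angular constraints require the atoms of a dictionary to have pairwise cosines at most $\tau$ in absolute value. Existing analysis of sparse coding under these constraints bounds only the estimation error. We determine how far the sparsity must be raised, in the worst case, for a constrained dictionary to reproduce every $k$-sparse signal of an arbitrary dictionary. When the number of atoms and the ambient dimension may grow, the answer is $\Theta(k+\sqrt k/\tau)$. We obtain the sharp leading constant as $\tau\to0$ for $k=1,2,3,7,23$, and also when $1\ll k\ll\tau^{-2}$. A second construction loses a logarithmic factor in sparsity but uses a number of atoms linear in the size of the original dictionary. Finally, we construct $k$-sparse data on which every constrained dictionary has nearly the largest possible error until its sparsity reaches $\sqrt k/\tau$, up to factors logarithmic in its size and in the norm of its codes.

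## 1. Introduction

Sparse coding describes each data point as a combination of a few atoms from a learned dictionary. Learned atoms are often strongly correlated, and several regularizers have been designed to separate them. Xie et al. (2017) use *angular constraints* (ACs), which bound the absolute cosine between any two atoms by $\tau$. They explain the effect of ACs as a tradeoff between estimation error and approximation error.

For neural networks they bound both errors. For sparse coding they bound only the estimation error, and only when the number $K$ of atoms per signal satisfies $K\tau<1$. This leaves open how much a constrained dictionary can represent, and hence whether their bound can be completed to a guarantee against unconstrained sparse coding.

In this paper we measure the cost of ACs in sparsity. One can always split each atom into $\lceil1/\tau\rceil$ orthonormal pieces, using extra coordinates. This enforces the ACs and raises the sparsity from $k$ to $k\lceil1/\tau\rceil$. We show that the optimal coefficient of $1/\tau$ is only of order $\sqrt k$.

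Our contributions are as follows.

- With no limit on the number of atoms or the dimension, the worst-case sparsity needed for lossless representation is $\Theta(k+\sqrt k/\tau)$. For five values of $k$ we determine it to within an additive constant.
- Every dictionary of $m\ge2$ atoms has a lossless replacement with sparsity $k+O(\sqrt k\ln m/\tau)$ whose size, for fixed $k$ and $\tau$, is linear in $m$. It uses extra coordinates, which can be removed in high dimension.
- For some $k$-sparse data, the reconstruction error stays close to its maximum below sparsity $\sqrt k/\tau$, up to factors logarithmic in the dictionary size and the code norm.

Section 2 discusses earlier work. Section 3 gives the constructions, Section 4 states the theorems, and Section 5 concludes. The remaining proofs are in the appendices.

## 2. Related Works

The sparse coding bound of Xie et al. (2017) follows Vainsencher et al. (2011), whose analysis was generalized by Gribonval et al. (2015). These results compare the training and test errors of one dictionary. They do not compare constrained dictionaries with unconstrained ones. Barchiesi & Plumbley (2013) study the tradeoff between coherence and reconstruction error experimentally. We know of no earlier determination of the sparsity needed for lossless representation under ACs.

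The closest mathematical work concerns linear dependencies. Under ACs, fewer than $1+1/\tau$ atoms are always independent (Donoho & Elad, 2003; Gribonval & Nielsen, 2003). Bukh & Cox (2020) extend this to $k$ independent dependencies: at least $k(1+1/\tau)/\beta_k$ atoms are needed, with $\beta_k$ as in Section 4.1. Deręgowska & Lewandowska (2023) simplify the underlying inequality and apply it to projection constants. We use that inequality, and Section 3.2 adapts the Kronecker product construction of Bukh and Cox. Their bound does not apply directly here, because the atoms that represent a subspace need not be dependent. Our constant is different, with $1+\beta_k$ in place of $\beta_k$.

Our hard distribution is built from the short code of Barak et al. (2015), whose expansion rests on the Reed–Muller testing theorem of Bhattacharyya et al. (2010). We combine it with Maurey's sampling argument (Pisier, 1981).

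## 3. Methods

### 3.1. Sparse Coding with Angular Constraints

A *dictionary* is a matrix with finitely many unit columns, called atoms. For $0<\tau<1$, a *$\tau$-dictionary* $U$ satisfies $|\langle u_i,u_j\rangle|\le\tau$ for all $i\ne j$. We write $U_T$ for the columns indexed by $T$, and $\|\cdot\|$ for the Euclidean norm. For a random unit vector $x$, put
$$\Sigma_K(U)=\{Ua:\|a\|_0\le K\},\qquad L_K(U)=\mathbb E\min_{\|a\|_0\le K}\|x-Ua\|.$$
This is the risk in Eq. (15) of Xie et al. It is at most $1$, the error of the zero code.

Let $W$ be a dictionary of $m$ atoms in $\mathbb R^d$. We say that $(U,K)$ *represents* $(W,k)$ if $\Sigma_k(W)\subseteq\Sigma_K(U)$. Equivalently, $L_K(U)\le L_k(W)$ for every data distribution. We allow $U$ to lie in a larger Euclidean space, with the data padded by zeros.

Define $K^*(k,\tau)$ as the least $K$ such that, for every dictionary $W$ in every dimension, $(W,k)$ is represented by $(U,K)$ for some $\tau$-dictionary $U$.

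### 3.2. The Frame Construction

Let $\ell\ge k$. Let $\Phi\in\mathbb R^{\ell\times n}$ be a tight frame: its columns are unit vectors and $\Phi\Phi^\top=\rho I$, where $\rho=n/\ell$. Suppose that distinct columns have inner product at most $\mu>0$ in absolute value. Set
$$\theta=1+\rho+\frac{\rho-1}{\mu},\qquad b=\Big\lceil\frac{1+1/\tau}{\theta}\Big\rceil,\qquad \sigma=\frac1{b\theta-1}\le\tau .$$
Let $\Gamma=\Phi^\top\Phi$ and $S=I+(\Gamma-I)/\mu$. With $J_b$ the $b\times b$ all-ones matrix, define
$$G=(1+\sigma)I-\sigma\,S\otimes J_b,\qquad A=\sqrt\sigma\,\Phi\otimes\mathbf 1_b^\top .$$
The matrix $G$ has unit diagonal, and its other entries are at most $\sigma$ in absolute value.

The matrix $S+\Gamma$ has eigenvalue $\theta$ on the range of $\Gamma$ and eigenvalue $1-1/\mu<\theta$ on its kernel. Therefore
$$G-A^\top A=\sigma\big(b\theta I-(S+\Gamma)\otimes J_b\big)$$
is positive semidefinite and vanishes on the range of $A^\top$. Write it as $H^\top H$, so that $HA^\top=0$.

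The $nb$ columns of $\binom AH$ have Gram matrix $G$. Each has a component of norm $\sqrt\sigma$ in $\mathbb R^\ell$. Their span contains $\mathbb R^\ell\oplus0$, because $AA^\top=\sigma b\rho I$ and $HA^\top=0$.

Pad so that $d\ge\ell$. For each subspace spanned by at most $k$ atoms of $W$, take one copy of these columns. Identify its $\mathbb R^\ell$ isometrically with a subspace of $\mathbb R^d$ containing the given one, and put its $H$-part in fresh coordinates. Atoms from different copies have inner product at most $\sigma$ in absolute value. Hence
$$K^*(k,\tau)\le n\Big\lceil\frac{1+1/\tau}{1+\rho+(\rho-1)/\mu}\Big\rceil. \tag{1}$$

### 3.3. The Shared-Core Construction

The frame construction treats each subspace separately, so it uses many atoms. The next one replaces each atom by $q$ atoms and adds a core of $r$ atoms shared by all signals. For $m\ge2$, let
$$q=\Big\lceil\frac1{\tau\sqrt k}\Big\rceil,\qquad r=\Big\lceil\max\Big\{\frac1{q\tau^2},\frac{16\ln m}{q^2\tau^2}\Big\}\Big\rceil. \tag{2}$$

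In a fresh space $\mathbb R^r$, choose $g_1,\dots,g_m\in\{\pm r^{-1/2}\}^r$ with $|\langle g_i,g_j\rangle|\le q\tau/2$ for $i\ne j$. Such vectors exist: for random signs, Hoeffding's inequality bounds the failure probability of each pair by $2e^{-rq^2\tau^2/8}\le2/m^2$.

For each $j$, let $h_{j1},\dots,h_{jq}$ be the columns of $I-J_q/q$, placed in a fresh copy of $\mathbb R^q$. Define
$$y_j=\sqrt{\tau/2}\,w_j+\sqrt{1-\tau/2}\,g_j,\qquad u_{js}=\frac{y_j}{\sqrt q}+h_{js}. \tag{3}$$
The new dictionary consists of all the $u_{js}$ and the standard basis $e_1,\dots,e_r$ of $\mathbb R^r$.

### 3.4. Removing the Extra Coordinates

Let $U$ be a $\tau$-dictionary of $M$ atoms in $\mathbb R^d\oplus\mathbb R^{d'}$. Suppose that $0<\eta\le1$ and $d\ge C\eta^{-2}\ln(2M)$, where $C$ is a large absolute constant. Apply the map $(x,h)\mapsto x+Rh$, where $R$ has independent $N(0,1/d)$ entries.

For two atoms, the cross terms $\langle x,Rh'\rangle$ are centered Gaussians of variance at most $1/d$. The terms $\langle Rh,Rh'\rangle-\langle h,h'\rangle$ obey the Johnson–Lindenstrauss tail bound. By a union bound, some $R$ changes every Gram entry by at most $\eta/4$.

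After normalization, the absolute cosines are at most $(\tau+\eta/4)/(1-\eta/4)\le\tau+\eta$. The map fixes $\mathbb R^d$, so it preserves every sparse representation of a data point. Thus both constructions work in the original space when $d$ is this large, with $\tau+\eta$ in place of $\tau$.

## 4. Analysis

### 4.1. Lossless Representation

Define
$$\beta_k=\frac{2+(k-1)\sqrt{k+2}}{k+1},\qquad \kappa=\frac{k}{1+\beta_k}\Big(1+\frac1\tau\Big).$$

**Theorem 1.** *Let $k\ge1$ and $0<\tau<1$.*

*(a) $K^*(k,\tau)\ge\max\{k,\kappa\}$.*

*(b) If $k\in\{1,2,3,7,23\}$ and $n=k(k+1)/2$, then $K^*(k,\tau)\le n\lceil\kappa/n\rceil$.*

*(c) $K^*(k,\tau)=\Theta(k+\sqrt k/\tau)$, with absolute constants. If $k\to\infty$ and $\tau\sqrt k\to0$, then $K^*(k,\tau)=(1+o(1))\sqrt k/\tau$.*

For the values of $k$ in (b), we have $K^*=\kappa$ whenever $\kappa$ is a multiple of $n$. The limiting constants are:

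| $k$ | 1 | 2 | 3 | 7 | 23 |
|---|---|---|---|---|---|
| $\lim_{\tau\to0}\tau K^*(k,\tau)$ | $1/2$ | $6/7$ | $6/(3+\sqrt5)$ | $2$ | $69/17$ |

These constants show how far the hypothesis $K\tau<1$ of Xie et al. can reach. For $k\le2$ and $\tau<1/27$, it is compatible with representing every $k$-sparse model. For $k\ge3$ it never is, since $K^*(k,\tau)\ge K^*(3,\tau)>1/\tau$. No number of additional atoms or dimensions removes this obstruction.

### 4.2. Small Dictionaries

**Theorem 2.** *Let $W$ have $m\ge2$ atoms, and let $q,r$ be given by (2). There is a $\tau$-dictionary $U$ of $mq+r$ atoms, in a larger space, such that $(U,K)$ represents $(W,k)$ with*
$$K=kq+r\le k+\frac{2\sqrt k}{\tau}+16\min\{k,\tau^{-2}\}\ln m+1 .$$
*If $\|a\|_0\le k$, then $Wa$ has a $K$-sparse code in $U$ of Euclidean norm at most $2\|a\|_1/\sqrt\tau$.*

Since $\min\{k,\tau^{-2}\}\le\sqrt k/\tau$, the sparsity is $k+O(\sqrt k\ln m/\tau)$. When $k\ge\tau^{-2}$ we have $q=1$, and the ACs cost only an additive $O(\tau^{-2}\ln m)$ in both size and sparsity. For $\tau\ge0.3$, the range searched in the sparse coding experiments of Xie et al., this applies to every $k\ge12$.

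### 4.3. Approximation Error

Exact representation is a strong demand, and one might hope that a constant error permits much sparser codes. Any lower bound must then depend on the dictionary size: by Theorem 1(b), every point of a fine net of the data can be encoded with about $1/(2\tau)$ atoms. Our bound also depends on the code norm. Let $L_{K,B}(U)$ be the risk when codes must satisfy both $\|a\|_0\le K$ and $\|a\|\le B$.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $C=C(\varepsilon)$ with the following property. For all $k\ge1$ and $0<\tau<1$, there are a dictionary $W$ of at most $k\exp(C\ln^C(3/\tau))$ atoms and a distribution on unit vectors $Wa$, with $\|a\|_0=k$ and $\|a\|_1=\sqrt k$, such that*
$$L_{K,B}(U)\ \ge\ 1-\varepsilon-C\,\frac{K\tau}{\sqrt k}\,\ln(2M)\sqrt{\ln(2B)}$$
*for all $K,B\ge1$ and every $\tau$-dictionary $U$ of $M$ atoms, in any dimension.*

Fix $\varepsilon$ and let $k\le\tau^{-2}$. On these data, Theorem 2 gives zero error at sparsity $(\sqrt k/\tau)\,\mathrm{polylog}(1/\tau)$, with $M$ and $B$ at most quasi-polynomial in $1/\tau$. For any such $M$ and $B$, Theorem 3 shows that reducing the sparsity by a polylogarithmic factor forces error at least $1-2\varepsilon$.

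When $K\tau<1$, the restriction on the code norm disappears. The Gram matrix of any $K$ atoms then has least eigenvalue at least $1-(K-1)\tau\ge1/K$, so optimal codes have norm at most $\sqrt K$. Throughout the range covered by the estimation bound of Xie et al., we therefore have
$$L_K(U)\ge1-\varepsilon-C\ln(2M)\sqrt{\ln(2K)/k},\qquad\text{while}\qquad L_k(W)=0 .$$

## 5. Conclusions

With extra atoms and dimensions allowed, the worst-case sparsity needed to reproduce a $k$-sparse model under ACs is $\Theta(k+\sqrt k/\tau)$. For $k\le\tau^{-2}$, the same threshold governs approximate reconstruction up to polylogarithmic factors, provided the dictionary size and code norm are quasi-polynomial. An estimation bound that is to accompany a general lossless guarantee for $k\ge3$ must therefore cover $K\tau>1$. We leave open the sharp constant for the remaining fixed $k$, and whether Theorem 3 holds for unbounded codes when $K\tau\ge1$.

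## Appendix A. Proof of Theorem 1

We use the following inequality (Bukh & Cox, 2020; Deręgowska & Lewandowska, 2023, Theorem 2.1). Every orthogonal projection $\Pi$ of rank $k$ on $\mathbb R^N$ satisfies
$$\sum_{i,j}|\Pi_{ij}|\le\beta_kN. \tag{4}$$
For $k=1$ this is the Cauchy–Schwarz inequality. We write $P_Y$ for the orthogonal projection onto a subspace $Y$.

**Lemma 1.** *For every $D$ and $\eta>0$ there is $N_0(D,\eta)$ such that, if $\dim Y\le D$, any $\tau$-dictionary has at most $N_0$ atoms with $\|P_Yu\|^2>\tau+\eta$.*

*Proof.* Partition the unit ball of $Y$ into cells of diameter at most $\sqrt\eta$, whose number is bounded in terms of $D$ and $\eta$. If two such atoms project into the same cell, their projections have inner product greater than $\tau+\eta/2$. Their components orthogonal to $Y$ then have inner product less than $-\eta/2$. If a cell receives $t\ge1$ atoms, the squared norm of the sum of these components is at most $t-t(t-1)\eta/2$. Hence $t\le1+2/\eta$. ∎

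**Part (a).** Let $K=K^*(k,\tau)$, which is finite by (1), and fix $\eta>0$. In $F=\mathbb R^{K+1}\otimes\mathbb R^k$, consider the $k$-dimensional subspaces
$$V_t=(1,t,\dots,t^K)\otimes\mathbb R^k,\qquad t=1,\dots,N.$$
Any $K+1$ of them form a direct sum. So a subspace of dimension at most $K$ meets at most $K$ of them nontrivially.

Let $W$ consist of an orthonormal basis of each $V_t$, and let $U$ be a $\tau$-dictionary such that $(U,K)$ represents $(W,k)$. A real vector space is not a finite union of proper subspaces. Hence $V_t\subseteq\operatorname{span}U_{T_t}$ for some $T_t$ with $|T_t|\le K$. In particular, $K\ge k$. Each set occurs at most $K$ times among the $T_t$.

Let $N_0=N_0(\dim F+K,\eta)$. By the sunflower lemma (Erdős & Rado, 1960), if $N$ is large enough in terms of $K$ and $N_0$, there are $K+N_0+1$ distinct sets $T_t$ whose pairwise intersections all equal one set $T_0$. Put
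$$Z=\operatorname{span}U_{T_0},\qquad Y=F+Z.$$
At most $K$ of these indices have $V_t\cap Z\ne0$. The sets $T_t\setminus T_0$ are disjoint, so at most $N_0$ of them contain an atom counted by Lemma 1. We can therefore choose $t$ such that, with $T=T_t\setminus T_0$,
$$V_t\cap Z=0,\qquad \|P_Yu_i\|^2\le\tau+\eta\quad\text{for all }i\in T.$$

Let $X=\{a\in\mathbb R^T:U_Ta\in Y\}$. Every $v\in V_t$ equals $U_Ta+z$ for some $a$ and some $z\in Z$, and then $a\in X$. Thus $U_TX+Z\supseteq V_t\oplus Z$, which gives $\dim X\ge k$.

Let $\Pi$ be the orthogonal projection onto a $k$-dimensional subspace of $X$. Then
$$\|U_T\Pi\|_{\rm F}^2=\|P_YU_T\Pi\|_{\rm F}^2\le\|P_YU_T\|_{\rm F}^2\le K(\tau+\eta).$$
On the other hand, the ACs and (4) give
$$\|U_T\Pi\|_{\rm F}^2=\sum_{i,j}\Pi_{ij}\langle u_i,u_j\rangle\ge k-\tau\sum_{i\ne j}|\Pi_{ij}|\ge k(1+\tau)-\tau\beta_kK .$$
So $k(1+\tau)\le K\big(\tau(1+\beta_k)+\eta\big)$. Letting $\eta\to0$ proves $K\ge\kappa$.

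**Part (b).** For $k=2,3,7,23$, there is an equiangular tight frame of $n=k(k+1)/2$ vectors in $\mathbb R^k$ with $\mu=1/\sqrt{k+2}$ (see Deręgowska & Lewandowska, 2023). For $k=1$, take a single unit vector. In each case $\rho=(k+1)/2$ and $\theta=\rho(1+\beta_k)$. Hence $(1+1/\tau)/\theta=\kappa/n$, and (1) gives the claim.

**Part (c).** Both lower bounds follow from (a) and $\beta_k\le\sqrt{k+2}$. For the upper bounds we use a variant of the bases of Wocjan & Beth (2005).

Let $p$ be the least odd prime with $p^2\ge k$, and let $\chi$ be the quadratic character of $\mathbb F_p$. The Paley matrix $\Xi=(\chi(i-j))_{i,j}$ satisfies $\Xi\Xi^\top=pI-J_p$ and $\Xi J_p=0$. So $O=\Xi/\sqrt p+J_p/p$ is orthogonal, with entries at most $p^{-1/2}+p^{-1}$ in absolute value.

Choose $\rho$ parallel classes of lines in $\mathbb F_p^2$, where $2\le\rho\le p$. Placing the rows of $O$ on every line of one class gives an orthonormal basis of $\mathbb R^{p^2}$. Lines from different classes meet in one point. The union of the $\rho$ bases is therefore a tight frame with $\mu=(p^{-1/2}+p^{-1})^2$. By (1),
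$$K^*(k,\tau)\le\rho p^2+\frac{\rho}{\rho-1}(\sqrt p+1)^2\Big(1+\frac1\tau\Big).$$

Since $p=O(\sqrt k)$, the choice $\rho=2$ gives $O(k+\sqrt k/\tau)$. If $k\to\infty$ and $\tau\sqrt k\to0$, then $p\sim\sqrt k$ by the prime number theorem. Let $\rho\to\infty$ slowly enough that $\rho\le p$ and $\rho\tau\sqrt k\to0$. The bound becomes $(1+o(1))\sqrt k/\tau$. ∎

## Appendix B. Proof of Theorem 2

Use the dictionary of Section 3.3. Each $y_j$ is a unit vector, and $h_{j1},\dots,h_{jq}$ have Gram matrix $I-J_q/q$. Hence $u_{j1},\dots,u_{jq}$ are orthonormal. For $i\ne j$,
$$|\langle u_{is},u_{jt}\rangle|=\frac{|\langle y_i,y_j\rangle|}{q}\le\frac{\tau/2+q\tau/2}{q}\le\tau .$$
Also $|\langle u_{js},e_l\rangle|\le1/\sqrt{qr}\le\tau$. So $U$ is a $\tau$-dictionary.

Since $\sum_sh_{js}=0$, equation (3) gives
$$\sqrt{\tau/2}\;Wa=\sum_j\frac{a_j}{\sqrt q}\sum_su_{js}-\sqrt{1-\tau/2}\sum_ja_jg_j .$$
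The last sum is a combination of $e_1,\dots,e_r$. If $\|a\|_0\le k$, the resulting code has at most $kq+r$ nonzero entries. Its squared norm is at most $(2/\tau)(\|a\|^2+\|a\|_1^2)\le4\|a\|_1^2/\tau$.

The bound on $K$ follows from
$$kq\le k+\frac{\sqrt k}\tau,\qquad \frac1{q\tau^2}\le\frac{\sqrt k}\tau,\qquad \frac1{q^2\tau^2}\le\min\{k,\tau^{-2}\}.\qquad∎$$

## Appendix C. Proof of Theorem 3

The proof has two ingredients. Sparse codes can be divided into few cells, on each of which $U$ nearly preserves distances. The data carry a random walk that moves signals only slightly but averages out any atom that is rarely used.

### C.1. Partitioning Sparse Codes

**Lemma 2.** *Let $U$ be a $\tau$-dictionary of $M$ atoms, let $s\ge1$, and put $h=C_0s^2\tau^2\ln^2(2M)$, where $C_0$ is a large absolute constant.*

*(i) A set of $s$-sparse vectors of diameter at most $\gamma$ can be partitioned into at most $e^h$ cells such that, within each cell,*
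$$\big|\,\|U(a-a')\|^2-\|a-a'\|^2\big|\le\gamma^2/16 .$$

*(ii) For $B\ge1$, the $s$-sparse vectors with $\|a\|\le B$ and $\|Ua\|\le2$ can be partitioned into at most $e^{h\log_2(2B)}$ cells of diameter at most $10$.*

*Proof.* (i) Let $E=U^\top U-I$, whose entries are at most $\tau$ in absolute value. We must bound $|(a-a')^\top E(a-a')|$. Differences of points in the set have $\ell_1$ norm at most $R=\sqrt{2s}\,\gamma$. If $s\tau\le1/32$, one cell suffices, since $\tau R^2\le\gamma^2/16$.

Otherwise, fix $a_0$ in the set and let $t=\lceil2^{13}s^2\tau^2\ln(4M)\rceil$. For each $a$ in the set, $E(a-a_0)$ is a convex combination of the $2M$ vectors $\pm RE_j$, where $E_j$ is the $j$th column of $E$. Draw $t$ independent samples from this combination. By Hoeffding's inequality and a union bound over coordinates, some sample has an average within
$$R\tau\sqrt{2\ln(4M)/t}\le R/(64s)$$
of $E(a-a_0)$ in the maximum norm. Label $a$ by such a sample.

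There are at most $(2M)^t\le e^h$ labels. Points with the same label satisfy $\|E(a-a')\|_\infty\le R/(32s)$. Their quadratic form is therefore at most $R^2/(32s)=\gamma^2/16$ in absolute value.

(ii) Apply (i) to a subset of diameter at most $\gamma$, where $\gamma\ge10$. Each resulting cell has squared diameter at most $16+\gamma^2/16\le\gamma^2/4$. Start from $\gamma=2B$ and repeat. At most $\log_2(2B)$ rounds are needed. ∎

### C.2. The Data

For $\nu\ge2$ and $n\ge\nu+2$, let $\mathcal P$ be the space of functions $\mathbb F_2^n\to\mathbb F_2$ of degree at most $\nu$. Its dual code $\mathcal P^\perp$ consists of the functions of degree at most $n-\nu-1$ and has minimum distance $2^{\nu+1}$.

For $f\in\mathcal P$, put $w_f=2^{-n/2}\big((-1)^{f(v)}\big)_{v\in\mathbb F_2^n}$. Let $W$ contain each $w_f$ in each of $k$ orthogonal blocks. The data are
$$x=k^{-1/2}(w_{f_1},\dots,w_{f_k}),$$
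where $f_1,\dots,f_k$ are independent and uniform in $\mathcal P$. Thus $x=Wa$ with $\|a\|_0=k$ and $\|a\|_1=\sqrt k$.

By the dual distance, the signs of $x$ are uniform and $2^\nu$-wise independent. The $k$ blocks are independent and symmetric, and each has norm $k^{-1/2}$. Consequently,
$$\mathbb E\,xx^\top=\frac{I}{k2^n}\ \text{ on }\mathbb R^{k2^n},\qquad \mathbb E\,e^{\langle x,y\rangle}\le e^{\|y\|^2/(2k)}\ \text{ for all }y. \tag{5}$$

The next lemma is the expansion argument of Barak et al. (2015), applied to $k$ copies of their graph. Norms of functions are taken with respect to the law of $x$.

**Lemma 3.** *For every $\delta\in(0,1)$ there are $\nu$ and $p_0>0$ with the following property. For all $k$ and all $n\ge\nu+2$, there is a symmetric Markov kernel $Q$ on the support of $x$ such that:*

*(i) $\mathbb E\|x-x'\|^2\le\delta^2$ when $x'\sim Q(x,\cdot)$;*

*(ii) $\|Qg\|_{L^2}\le\delta\|g\|_{L^2}$ for every real function $g$ with $\Pr(g(x)\ne0)\le p_0$.*

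*Proof.* Let $t=\delta^22^\nu/4$. Independently for each $j$, add to $f_j$ the indicators of a Poisson$(t)$ number of independent uniform affine subspaces of codimension $\nu$. These indicators lie in $\mathcal P$, so this defines a symmetric random walk on $\mathcal P^k$.

Its eigenfunctions are the characters $\prod_j\prod_{v\in\alpha_j}(-1)^{f_j(v)}$. Choose each $\alpha_j\subseteq\mathbb F_2^n$ of minimum size in its coset modulo $\mathcal P^\perp$, and put $|\alpha|=\sum_j|\alpha_j|$. The eigenvalue is $\exp(-2t\sum_j\pi(\alpha_j))$, where $\pi(\alpha_j)$ is the probability that the random affine subspace meets $\alpha_j$ in an odd number of points.

A single sign of $x$ has eigenvalue $e^{-2t2^{-\nu}}=e^{-\delta^2/2}$. Hence $\mathbb E\|x-x'\|^2=2-2e^{-\delta^2/2}\le\delta^2$, which is (i).

Bhattacharyya et al. (2010) prove the following, for an absolute constant $c>0$. If a Boolean function has relative distance $\xi$ from the polynomials of degree at most $D$, then its sum over a uniform $(D+1)$-dimensional affine subspace is odd with probability at least $c\min\{1,2^D\xi\}$. With $D=n-\nu-1$, this gives
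$$\pi(\alpha_j)\ge(c/2)\min\{1,2^{-\nu}|\alpha_j|\}.$$
Put $\Delta=2^{\nu-2}$. Every character with $|\alpha|>\Delta$ then has eigenvalue at most $\exp(-c\delta^22^\nu/16)$. Choose $\nu\ge2$ so that this is at most $\delta/2$.

Let $g_0$ be the projection of $g$ onto the characters with $|\alpha|\le\Delta$. It is a polynomial of degree at most $\Delta$ in $4\Delta$-wise independent signs, so its second and fourth moments are the same as for independent signs. Bonami's (1970) inequality gives $\|g_0\|_{L^4}\le3^{\Delta/2}\|g_0\|_{L^2}$. By Hölder's inequality,
$$\|g_0\|_{L^2}^2=\mathbb E[gg_0]\le p_0^{1/4}\|g\|_{L^2}\|g_0\|_{L^4}.$$
With $p_0=(\delta/2)^49^{-\Delta}$, we obtain $\|g_0\|_{L^2}\le(\delta/2)\|g\|_{L^2}$. Hence $\|Qg\|_{L^2}\le\|g_0\|_{L^2}+(\delta/2)\|g\|_{L^2}\le\delta\|g\|_{L^2}$. ∎

### C.3. The Lower Bound

Set $\delta=(\varepsilon/40)^2$ and take $\nu,p_0$ from Lemma 3. Let $n\ge\nu+2$ be least with $2^n\ge2/(p_0\delta^2\tau)$. Then $W$ has at most $k\,2^{(n+1)^\nu}$ atoms, which is within the stated bound.

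We may assume $K\le\sqrt k/\tau$, since otherwise the claimed lower bound is negative for $C\ge2$. Let $N=\lceil\delta^{-2}\rceil$, and take $h$ from Lemma 2 with $s=2NK$.

For each $x$, choose an optimal code $a(x)$. Comparison with the zero code gives $\|Ua(x)\|\le2$. Since $\|x\|=1$,
$$L_{K,B}(U)\ge1-\mathbb E\langle x,Ua(x)\rangle. \tag{6}$$

**Step 1: reduce to bounded codes.** Fix one point in each cell of Lemma 2(ii), after restricting the cells to $K$-sparse vectors. Let $\hat a(x)$ be the chosen point in the cell of $a(x)$, and put $z(x)=a(x)-\hat a(x)$. Then $\hat a$ takes at most $e^{h\log_2(2B)}$ values. The vector $z(x)$ is $2K$-sparse and has norm at most $10$.

**Step 2: remove the frequent atoms.** Let $T=\{i:\Pr(z_i(x)\ne0)>p_0\}$ and $Z=\operatorname{span}U_T$. Then $|T|\le2K/p_0$. By (5) and the choice of $n$,
$$\mathbb E\|P_Zx\|^2\le\frac{|T|}{k2^n}\le\delta^2. \tag{7}$$
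Let $z^\circ(x)$ be $z(x)$ with the coordinates in $T$ set to zero. Applying Lemma 3(ii) to each coordinate gives $\mathbb E\|(Qz^\circ)(x)\|^2\le100\delta^2$.

**Step 3: average over neighbors.** Given $x$, draw $x_1,\dots,x_N$ independently from $Q(x,\cdot)$. Define
$$\bar z=\frac1N\sum_lz^\circ(x_l),\qquad y=(I-P_Z)\frac1N\sum_lUa(x_l).$$
Then $\|y\|\le2$. Each $x_l$ has the same law as $x$, and $\mathbb E\|x_l-(I-P_Z)x\|\le2\delta$ by Lemma 3(i) and (7). Therefore
$$\mathbb E\langle x,Ua(x)\rangle=\frac1N\sum_l\mathbb E\langle x_l,Ua(x_l)\rangle\le\mathbb E\langle x,y\rangle+4\delta. \tag{8}$$
Conditional independence gives
$$\mathbb E\|\bar z\|^2\le\mathbb E\|(Qz^\circ)(x)\|^2+100/N\le200\delta^2 .$$
By Markov's inequality, the event $\mathcal G=\{\|\bar z\|\le\sqrt\delta\}$ has probability at least $1-200\delta>0$.

**Step 4: count the possible averages.** The vector $\bar z$ is $s$-sparse. Apply Lemma 2(i), with $\gamma=2\sqrt\delta$, to the $s$-sparse vectors of norm at most $\sqrt\delta$. On $\mathcal G$, the vector $U\bar z$ then lies in one of at most $e^h$ fixed sets of diameter at most $4\sqrt\delta$. Since $I-P_Z$ annihilates the atoms indexed by $T$,
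$$y=(I-P_Z)\Big(\frac1N\sum_lU\hat a(x_l)+U\bar z\Big).$$
So, on $\mathcal G$, the vector $y$ lies in one of at most $e^H$ fixed sets of diameter at most $4\sqrt\delta$, where
$$H=h\big(N\log_2(2B)+1\big)\le C'(\varepsilon)K^2\tau^2\ln^2(2M)\ln(2B).$$

From each of these sets that meets the ball of radius $2$, choose a point in that ball. Call the resulting nonempty set $\mathcal N$. The exponential moment bound in (5) gives
$$\mathbb E\max_{y'\in\mathcal N}\langle x,y'\rangle\le2\sqrt{2H/k}.$$
The distance from $y$ to $\mathcal N$ is at most $4\sqrt\delta$ on $\mathcal G$ and at most $4$ otherwise. Hence
$$\mathbb E\langle x,y\rangle\le2\sqrt{2H/k}+4\sqrt\delta+800\delta .$$

Together with (6) and (8), this yields
$$L_{K,B}(U)\ge1-4\sqrt\delta-804\delta-2\sqrt{2H/k}.$$
Our choice of $\delta$ gives $4\sqrt\delta+804\delta\le\varepsilon$, and the bound on $H$ completes the proof. ∎
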